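# Stochastic Knapsack by Induction on the First Item: A Short Proof, and an Adaptivity Gap of at Most 3

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the stochastic knapsack problem, items have deterministic nonnegative values and independent nonnegative random sizes. The first item to overflow earns nothing and ends the process. Dean, Goemans and Vondrák proved that an efficient non-adaptive policy earns at least $1/7$ of the adaptive optimum, and later improved the fraction to $1/4$. We prove the stronger guarantee, for their deterministic algorithm, by two short inductions and one exchange of adjacent items. The proof needs no martingale, no linear program and no division into light and heavy items. The same kind of induction, applied to a knapsack of uniformly random capacity, shows that some non-adaptive policy always earns at least $1/3$ of the adaptive optimum. This last result is existential: we do not give an efficient way to find that policy.

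## 1. Introduction

An instance of the knapsack problem consists of $n$ items, each with a value and a size, and a knapsack of capacity 1. In the stochastic version of Dean, Goemans and Vondrák [4], the sizes are independent random variables, and we learn the size of an item only by inserting it. We collect the value of each item that fits. When an item fails to fit, we stop and keep what we collected before it. A *non-adaptive* policy fixes its sequence of items in advance, whereas an *adaptive* policy may look at earlier sizes before each choice. Write $ADAPT$ and $NONADAPT$ for the best expected values in the two classes. The *adaptivity gap* is the supremum of $ADAPT/NONADAPT$ over all instances.

The main theorem of [4] says that, for arbitrary size distributions, a deterministic and efficient greedy algorithm finds a non-adaptive policy worth at least $ADAPT/7$. The journal version [5] achieves $ADAPT/4$. Both analyses first estimate how much *size* a policy can insert and then convert size into value through a linear program. We show that this detour can be avoided. It is enough to bound the *value* by an affine function of the remaining capacity, and to check that the bound survives the insertion of one item.

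### 1.1. Outline of Results

All results concern the model just described, with no further restriction on the distributions.

- Sections 3 and 4 contain the new proof of the main theorem. Let $G$ be the expected value of the greedy sequence, and $m$ that of the best single item. For an easily computed number $B$, we show
$$ADAPT\le 2B\qquad\text{and}\qquad B\le G+m,$$
with one induction for each inequality. This gives a deterministic non-adaptive 4-approximation (Theorem 1). It implies both the non-adaptive factor 7 and the adaptive factor $5+\epsilon$ of [4].
- Section 5 proves $ADAPT\le 3\cdot NONADAPT$ (Theorem 2). A reader who wants only a constant adaptivity gap, without an algorithm, can go there directly from Section 2.
- Section 6 recovers the factor 7 for the particular algorithm of [4], so that its main inequality is also obtained as originally stated (Theorem 3). Nothing else depends on this section.

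### 1.2. Literature Review

The closest earlier work is [5]. The algorithm of Section 4, the number $B$, the bound $ADAPT\le 2B$ and the factor 4 all come from that paper. Its proof bounds the expected mass that an adaptive policy attempts from each subset of the items, and solves the resulting polymatroid linear program. It then proves an inequality for sums of independent random variables to estimate the mass attempted by the greedy sequence, converts this mass into value, and accounts for the overflowing item.

Our Lemma 1 borrows the factor $1+c$ from the induction used there for the mass bound. Running that induction on values makes the linear program unnecessary. Our Lemma 3 replaces the remaining three steps with a single induction. Thus Theorem 1 is known, and our contribution to it is the proof.

Maximizing the score that defines $B$ is a classical quiz problem, and the exchange argument in Lemma 2 is standard; see Kadane [6]. Blado, Hu and Toriello [3] use affine approximations of the value function to obtain relaxations of stochastic knapsack.

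The best previous upper bound on the adaptivity gap that we know of is the factor 4 of [5]. Barak and Talgam-Cohen [1] recently raised the lower bound to $1+1/e$, and proved an upper bound of 2 for a special family of distributions. To our knowledge, Theorem 2 and its averaging over capacities are new. Better approximation factors are known when the computed policy may itself be adaptive: $3+\epsilon$ [5], $8/3+\epsilon$ [2], and $2+\epsilon$, due to Bhalgat and to Ma [7]. Those results do not bound the adaptivity gap.

## 2. Preliminaries

The items are $\mathcal I=\{1,\dots,n\}$, with values $v_i\ge0$ and independent sizes $s_i\ge0$. Put
$$\mu_i=\mathbf E[\min\{s_i,1\}],\qquad w_i=v_i\Pr[s_i\le1],\qquad m=\max_i w_i .$$
Inserting item $i$ alone earns $w_i$ in expectation. As in [4], an algorithm has access to $v_i$, $\mu_i$ and $\Pr[s_i\le 1]$.

We write $x^+=\max\{x,0\}$, $J-i=J\setminus\{i\}$ and $\mathbf E[X;A]=\mathbf E[X\mathbf 1_A]$. A capacity $c$ always lies in $[0,1]$. Then $(c-s)^+\ge c-\min\{s,1\}$ for all $s\ge 0$, with equality when $c=1$. Hence
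$$\mathbf E[(c-s_i)^+]\ge c-\mu_i,\qquad \mathbf E[(1-s_i)^+]=1-\mu_i. \tag{1}$$

A *sequence* is a list of distinct items, possibly empty. Let $G_\pi(c)$ be the expected value earned by the sequence $\pi$ with capacity $c$, so that $NONADAPT=\max_\pi G_\pi(1)$. Let $V(J,c)$ be the supremum of the expected values of adaptive policies with item set $J$ and capacity $c$, so that $ADAPT=V(\mathcal I,1)$. Both functions are nonnegative and nondecreasing in $c$, and both vanish when there are no items.

Condition on the first item and its size. By independence, this does not change the distributions of the other sizes. Writing $i\pi$ for $i$ followed by $\pi$, we obtain
$$G_{i\pi}(c)=\mathbf E\big[v_i+G_\pi(c-s_i);\ s_i\le c\big], \tag{2}$$
$$V(J,c)\le\max_{i\in J}\ \mathbf E\big[v_i+V(J-i,c-s_i);\ s_i\le c\big]\qquad(J\neq\emptyset). \tag{3}$$

## 3. An upper bound for adaptive policies

Imagine a game without a knapsack, in which item $i$ pays $w_i$ and then ends the game with probability $\mu_i$. The *score* of a sequence is its expected payoff in this game:
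$$b(i_1,\dots,i_r)=\sum_{k=1}^r w_{i_k}\prod_{j<k}(1-\mu_{i_j}).$$
Let $B(J)$ be the largest score of a sequence from $J$, and put $B=B(\mathcal I)$. An item $i\in J$ can be left out or placed first, so
$$B(J)\ge B(J-i),\qquad B(J)\ge w_i+(1-\mu_i)B(J-i). \tag{4}$$

**Lemma 1.** *For all $J$ and $c$, $\ V(J,c)\le(1+c)B(J)$.*

*Proof.* We use induction on $|J|$; the empty set is trivial. By the induction hypothesis, (1) and (4), the term for item $i$ in (3) is at most
$$
\begin{aligned}
\mathbf E\big[v_i+(1-s_i+c)B(J-i);\ s_i\le c\big]
&\le w_i+(1-\mu_i)B(J-i)+cB(J-i)\\
&\le B(J)+cB(J). \qquad\square
\end{aligned}
$$

## 4. The greedy policy

Number the items so that those with $\mu_i=0$ come first and the others follow in nonincreasing order of $w_i/\mu_i$. Let $B_k$ be the score of $(k,\dots,n)$, so that
$$B_{n+1}=0,\qquad B_k=w_k+(1-\mu_k)B_{k+1}.$$

**The algorithm** [5]. If $m\ge B_1/2$, insert one item with $w_i=m$. Otherwise insert $1,2,\dots,n$ in this order.

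**Lemma 2.** *$B_k=B(\{k,\dots,n\})$. In particular, $B_1=B$ and $B_{k+1}\le B_k$.*

*Proof.* Appending an item does not lower a score. If $i<j$, replacing an adjacent pair $j,i$ by $i,j$ adds a nonnegative multiple of $w_i\mu_j-w_j\mu_i\ge0$. So any sequence from $\{k,\dots,n\}$ can be completed and sorted without loss. $\square$

Let $G_k(c)$ be the expected value of $(k,\dots,n)$ in a real knapsack of capacity $c$.

**Lemma 3.** *For all $k$ and $c$, $\ G_k(c)\ge cB_k-m$.*

*Proof.* We use downward induction on $k$; the case $k=n+1$ is trivial. By (2) and the induction hypothesis,
$$G_k(c)\ge (v_k-m)\Pr[s_k\le c]+B_{k+1}\,\mathbf E[(c-s_k)^+].$$
The first term is at least $w_k-m$, because $v_k\ge w_k$ and $w_k-m\le0$. Applying (1) to the second term gives
$$G_k(c)+m\ \ge\ w_k+(c-\mu_k)B_{k+1}\ =\ B_k-(1-c)B_{k+1}\ \ge\ cB_k. \qquad\square$$

**Theorem 1.** *The algorithm is deterministic, uses $O(n\log n)$ arithmetic operations and comparisons, and returns a non-adaptive policy of expected value at least $ADAPT/4$.*

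*Proof.* Sorting dominates the work. If $m\ge B/2$, the single item earns at least $B/2$. Otherwise the sequence earns $G_1(1)\ge B-m>B/2$ by Lemma 3. By Lemma 1, $ADAPT\le2B$. $\square$

This completes the proof of the main theorem.

**Example.** No better rule for choosing between these two policies can improve the factor 4. Take two items of value 1 and deterministic size $(1+\epsilon)/2$. Add many items of value $2\epsilon(1-\epsilon)$ whose size is 1 with probability $\epsilon$ and 0 otherwise; such items also appear in [4, Section 3]. The greedy order begins with the two deterministic items, so $G_1(1)=m=1$. If we insert only the random items, the expected number that fit tends to $2/\epsilon-1$ as their supply grows, and we earn $4-O(\epsilon)$.

## 5. An adaptivity gap of at most 3

We now compare adaptive policies with all sequences. Write $N=NONADAPT$. We would like to put the first item of an adaptive policy in front of a good sequence for the remaining items. The obstacle is that even a tiny item can ruin a sequence that needs the whole knapsack.

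Averaging over the capacity removes this obstacle. Define
$$U(J)=\max_\pi\int_0^1G_\pi(x)\,dx,$$
where $\pi$ ranges over sequences from $J$. Since $0\le G_\pi\le N$ on $[0,1]$, we have $U(J)\le N$. For the same reason, giving up $s$ units of capacity lowers the integral by at most $sN$.

**Lemma 4.** *For all $J$ and $c$, $\ V(J,c)\le U(J)+c(N+m)$.*

*Proof.* We use induction on $|J|$; the empty set is trivial. Fix $i\in J$ and put $p=\Pr[s_i\le c]$. If $p=0$, the term for $i$ in (3) vanishes. Otherwise let $\bar s=\mathbf E[s_i\mid s_i\le c]$, so that $0\le\bar s\le c$.

Let $\pi$ attain $U(J-i)$. If $s_i=s\le c$, the value of $i\pi$, averaged over capacities, is
$$\int_s^1\big(v_i+G_\pi(x-s)\big)\,dx\ \ge\ (1-s)v_i+U(J-i)-sN.$$
Outcomes with $s_i>c$ contribute a nonnegative amount. Taking the expectation over $s_i$, and using $pv_i\le m$ and $p\le1$, we get
$$
\begin{aligned}
U(J)&\ge p\big(v_i+U(J-i)\big)-\bar s\,(pv_i+pN)\\
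&\ge p\big(v_i+U(J-i)\big)-\bar s\,(N+m).
\end{aligned}
$$
By the induction hypothesis, the term for $i$ in (3) is therefore at most
$$
\begin{aligned}
p\big(v_i+U(J-i)\big)+p(c-\bar s)(N+m)
&\le U(J)+\bar s(N+m)+(c-\bar s)(N+m)\\
&=U(J)+c(N+m).\qquad\square
\end{aligned}
$$

**Theorem 2.** *For every instance,*
$$ADAPT\ \le\ 2\cdot NONADAPT+m\ \le\ 3\cdot NONADAPT.$$

*Proof.* Take $J=\mathcal I$ and $c=1$ in Lemma 4, and use $U(\mathcal I)\le N$ and $m\le N$. $\square$

**Note.** Together with [1], this places the adaptivity gap in $[1+1/e,\,3]$. The proof maximizes over all sequences, so it does not by itself give a polynomial-time 3-approximation.

## 6. The original greedy algorithm

For completeness, we treat the algorithm of [4] itself. As in that paper, assume that every $\mu_i$ is positive, and call an item *light* if $\mu_i\le1/3$. Renumber so that the light items come first, in nonincreasing order of $v_i/\mu_i$. Put
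$$M_k=\sum_{i\le k}\mu_i,\qquad m_G=\sum_{k\text{ light}}v_k(1-M_k)^+,\qquad GREEDY=\max\{m,m_G\}.$$
The algorithm inserts the best single item if $m\ge m_G$, and the light items in order otherwise. Markov's inequality for $\sum_{i\le k}\min\{s_i,1\}$ shows that the first $k$ items overflow with probability at most $M_k$. So the algorithm earns at least $GREEDY$.

The following bound is the dual form of the fractional knapsack bound of [4, 5]. It follows from the calculation in Lemma 1.

**Lemma 5.** *Let $\lambda\ge0$ and $D(J)=\sum_{i\in J}(w_i-\lambda\mu_i)^+$. Then $V(J,c)\le(1+c)\lambda+D(J)$.*

*Proof.* The claim holds for $J=\emptyset$. By induction and (1), the term for $i$ in (3) is at most
$$w_i+(1-\mu_i+c)\lambda+D(J-i)\le(1+c)\lambda+D(J).\qquad\square$$

**Theorem 3** (Theorem 1 of [4])**.** *$ADAPT\le7\cdot GREEDY$.*

*Proof.* Write $g=GREEDY$ and take $\lambda=3g$. By Lemma 5 it suffices to show $D(\mathcal I)\le g$. An item that is not light contributes nothing to $D$, since $w_i\le g\le\lambda\mu_i$. The light items with $v_i>\lambda\mu_i$ form a prefix $1,\dots,k$, possibly empty. If $W$ is their total value, then $D(\mathcal I)\le W-\lambda M_k$.

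Suppose that $M_k>2/3$, and let $M=M_j$ be the first partial sum above $2/3$. Then $j\le k$ and $M\le1$. Since $\sum_{i\le j}\mu_iM_i=\frac12\big(M^2+\sum_{i\le j}\mu_i^2\big)\le\frac12M^2+\frac16M$, we obtain
$$m_G>\lambda\sum_{i\le j}\mu_i(1-M_i)\ge\lambda\Big(\tfrac56M-\tfrac12M^2\Big)=g+\tfrac\lambda2\big(M-\tfrac23\big)(1-M)\ge g,$$
a contradiction.

Hence $M_k\le2/3$. From $W(1-M_k)\le m_G\le g$ we get $W\le\lambda$. Therefore
$$D(\mathcal I)\le W-\lambda M_k\le W(1-M_k)\le g.\qquad\square$$
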